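# A Depth Barrier for Compressing the Attention of Graph Transformers in Transductive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In a transductive task the whole input is known in advance, which should make a trained network easy to compress. Shirzad et al. showed that the queries and keys of a norm-bounded Graph Transformer of constant depth can be reduced to dimension $O(\varepsilon^{-2}\log n)$ on any graph with $n$ nodes. We show that this fails for deep networks. There are norm-bounded networks of width $D$ and depth $O(\log D)$ whose query/key dimension cannot be reduced by more than a polylogarithmic factor. The compressed network may be polynomially wider, may use several heads and skip connections, and may be fitted to the input after seeing every answer. It still does essentially no better than chance on the target nodes. We also locate the threshold for this behavior. Any operator norm bound above one forces the dimension to grow exponentially with depth, while non-expanding layers with small logits can be compressed to dimension $O(\varepsilon^{-2}\log n)$ at every depth.

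## 1 Introduction

Many learning problems concern a single large graph, such as a citation network or a social network, in which the labels of some nodes must be inferred from the others. These problems are called transductive. The model is only ever run on one input, so a cheaper replacement has to agree with it on that input alone.

Graph Transformers are strong models for such tasks, and much of their cost lies in computing one query–key inner product per attention edge. Shirzad et al. (2024a, Theorem 3.3) proved that these inner products can be taken in low dimension. If the embeddings and weight matrices have bounded norms, projecting queries and keys to dimension $O(\varepsilon^{-2}\log n)$ preserves all outputs and attention scores. The same result supports the use of narrow networks as attention estimators (Shirzad et al., 2024b).

That theorem assumes a constant number of layers. For $L$ layers its proof requires dimension $C^L\varepsilon^{-2}\log n$, and its authors leave impossibility results as an open direction. It is not obvious that the exponential factor is real. Errors from a random projection can grow with depth, but a better method could retrain the other weights to cancel them. It could also move work out of the attention scores and into the value and feed-forward maps, which keep their full width. Existing lower bounds do not exclude this. They concern the inner products themselves, a single layer, or networks that are narrow everywhere (Appendix B).

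In this work we exclude it. Our main result, Theorem 3.2, says that at depth $O(\log D)$ the query/key dimension of a width-$D$ network can be almost incompressible, even if every other dimension may grow polynomially. It holds for an undirected attention pattern and for causal attention. It also holds for full attention when the scores must be even crudely preserved. To our knowledge, it is the first lower bound on the query/key dimension of multi-layer Transformers that allows the rest of the network to be much wider than the original. We then determine which norm bounds make depth harmful, apart from one interval on the boundary, and prove a depth-independent compression theorem on the other side of the threshold.

## 2 Notation & Assumptions

**Graphs.** An input consists of $n$ nodes, a feature vector $x_i$ for each node, and an attention pattern in which node $i$ attends to a nonempty set $\mathcal N(i)$. All layers use the same pattern. The *full* pattern has $\mathcal N(i)=[n]$, and the *causal* pattern has $\mathcal N(i)=\{1,\dots,i\}$.

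**Transformer Formulation.** The network $\mathcal T$ to be compressed is called the *teacher*. It has width $D$ and $L$ layers of the form studied by Shirzad et al. (2024a). Starting from $h_i^{(0)}=x_i$, and suppressing the layer index on the matrices,

$$
a_{ij}^{(\ell)}=\operatorname*{softmax}_{j\in\mathcal N(i)}\big\langle \mathbf W_Qh_i^{(\ell)},\mathbf W_Kh_j^{(\ell)}\big\rangle,\qquad
h_i^{(\ell+1)}=\mathbf W_2\,\sigma\Big(\mathbf W_1\sum_{j\in\mathcal N(i)}a_{ij}^{(\ell)}\mathbf W_Vh_j^{(\ell)}\Big).
$$

The output at node $i$ is $h_i^{(L)}$. Our lower bounds use $\sigma=\mathrm{ReLU}$. Our upper bound allows any 1-Lipschitz $\sigma$ with $\sigma(0)=0$.

**Compressed Networks.** A compressed network $\widehat{\mathcal T}$ is called a *student*. We allow it several heads, skip connections and biases:

$$
g_i=\widehat{\mathbf W}_S\hat h_i^{(\ell)}+\sum_{r}\sum_{j\in\mathcal N(i)}\hat a_{ij}^{\,r}\,\widehat{\mathbf W}_V^{r}\hat h_j^{(\ell)},\qquad
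\hat h_i^{(\ell+1)}=\widehat{\mathbf W}_0g_i+\widehat{\mathbf W}_2\,\sigma(\widehat{\mathbf W}_1g_i+\hat b).
$$

Head $r$ of layer $\ell$ computes its softmax scores from queries and keys of dimension $d_{\ell,r}\ge0$. A head of dimension zero averages uniformly. The *total attention dimension* is

$$
d_{\rm tot}=\sum_{\ell,r}d_{\ell,r},
$$

the number of multiplications per edge needed to compute all logits.

A student has *size $M$* if it has width $M$, at most $M$ layers and at most $M$ heads per layer, and if its weights and the entries of its embeddings on the given input lie in $[-M,M]$. Shorter vectors are padded with zeros. Arithmetic is exact. The weights may depend in any way on the input and the teacher.

**Other Notation.** Vector norms are Euclidean, logarithms are natural, and $I(\cdot\,;\cdot)$ is mutual information. Appendix A lists the main symbols.

**Assumptions.** A teacher is *$(\alpha,\beta)$-bounded* on an input if $\|h_i^{(\ell)}\|^2\le\alpha$ for all $i$ and $\ell$, and all its matrices have operator norm at most $\beta$. These are the assumptions of Shirzad et al. (2024a), without the condition $L=O(1)$.

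## 3 Bounding the Attention Dimension Using Communication

Consider one node's view of a forward pass. In each head it sends a query to its neighborhood and receives an average of values. The queries contain $d_{\rm tot}$ numbers in all, while the replies may be much longer. We therefore need a task that cannot be solved with short questions and long answers.

Let $s$ be odd and let $N=s^k$. For $\xi\in\{\pm1\}^{k\times s}$ and $\theta\in\{\pm1\}^{[s]^k}$, define

$$
\Phi(\xi)_J=\prod_{r=1}^k\xi_{r,J_r}\quad(J\in[s]^k),\qquad \operatorname{lab}(\theta,\xi)=\operatorname{sign}\langle\theta,\Phi(\xi)\rangle .
$$

The inner product is odd, so the label is $\pm1$. The node will hold $\xi$ and its neighbors will hold $\theta$. In the next lemma, $\Pi$ stands for their conversation.

**Lemma 3.1.** *There is an absolute constant $\delta_0>0$ with the following property. Let $N\ge1/\delta_0$, and let $\xi$ and $\theta$ be independent and uniform. Let $\Pi$ be a finitely valued random variable such that $\xi$ and $\theta$ are also independent given $\Pi$, and*

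$$
I(\xi;\Pi)\le\delta_0\,s/k,\qquad I(\theta;\Pi)\le\delta_0N .
$$

*Then no function of $(\xi,\Pi)$ equals $\operatorname{lab}(\theta,\xi)$ with probability greater than $0.505$.*

A bounded teacher cannot attend sharply, because its scores are within a constant factor of uniform. Even so, one softmax average can equal a tiny multiple of $\langle\theta,\Phi(\xi)\rangle$, and later layers can amplify its sign. This gives our main theorem. All proofs are in Appendix C.

**Theorem 3.2.** *There are absolute constants $c,C>0$ such that the following holds. Let $M,D,L,\widehat L$ be integers with*

$$
M\ge C,\qquad \log^3M\le D\le M,\qquad C\log M\le L\le M,\qquad 1\le\widehat L\le M .
$$

*For each pattern listed below, there are an input, a set of target nodes, and a $(4,2)$-bounded teacher of width $D$ and depth $L$ whose output at every target is $(1,\pm1,0,\dots,0)$. Every student of size $M$ with at most $\widehat L$ layers that is within $1/2$ of the teacher on at least $51\%$ of the targets has*

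$$
d_{\rm tot}\ \ge\ \frac{c\,D\log^2D}{\widehat L\,\log^3M}. \tag{1}
$$

*The patterns are:*

1. *an undirected complete bipartite graph, with $n\le M^C$;*
2. *the causal pattern, with $n\le M^C$;*
3. *the full pattern, with $n\le M^{C\widehat L}$. In this case the teacher's scores are at most $12/n$, and the claim concerns students whose scores on this input are at most $n^{-1/2}$.*

A constant output already matches half of the targets. The condition in the third case is much weaker than preserving the scores up to a factor $1+O(\varepsilon)$, as Shirzad et al. do.

Taking $M=D^K$ and $L=\widehat L=\lceil C\log M\rceil$ gives the following.

**Corollary 3.3.** *Fix an integer $K\ge1$. For all large $D$, in each of the three cases, there is a $(4,2)$-bounded teacher of width $D$ and depth $L=O(\log D)$, on an input with $\log n=O(L^2)$, with the following property. Every single-head, $L$-layer student of size $D^K$ that meets the requirements of Theorem 3.2 has a layer of query/key dimension*

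$$
\Omega\big(D/\log^3D\big)=e^{\Omega(L)} .
$$

Networks obtained by projecting queries and keys with a normalized sign matrix are among these students. Thus no compression method with polynomially bounded weights and embeddings avoids the exponential dependence on depth.

Extra width and depth are poor substitutes for attention dimension. A student of size $\exp(D^{0.01})$ with $D^{0.02}$ layers still needs $d_{\rm tot}=\Omega(D^{0.95})$. A student of polynomial size whose attention dimension per layer is polylogarithmic needs $D^{1/2-o(1)}$ layers, where the teacher has $O(\log D)$. In the setting of the corollary, (1) is tight up to logarithmic factors, since the teacher is itself a student.

## 4 Exploring the Norm Assumptions

The constants in Theorem 3.2 are modest. Shirzad et al. (2024a, Table 1) measure average operator norms from $2.15$ to $2.83$, and average embedding norms from $3.44$ to $3.71$. Our teacher needs only $2$ for each. We now ask how small the norms must be for depth to become harmless.

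### 4.1 Expanding Layers

Any expansion at all is enough for the lower bound. Even when $\beta=1$, attention can supply the expansion, because a node's embedding feeds back into its next query.

**Theorem 4.1.** *Suppose that $\beta>1$ and $\alpha>0$, or that $\beta=1$ and $\alpha>2$. There are $c,C,\varepsilon_0>0$, depending only on $\alpha$ and $\beta$, such that the following holds for all parameters as in Theorem 3.2. There are a directed input with $n\le M^C$, a set of targets, and an $(\alpha,\beta)$-bounded teacher of width $D$ and depth $L$. Every student of size $M$ with at most $\widehat L$ layers that is within $\varepsilon_0$ of the teacher on at least $51\%$ of the targets satisfies (1).*

### 4.2 An Exact Rate for the Original Architecture

If the student must keep the teacher's architecture, a simpler argument allows arbitrary real weights and loses no logarithms. It relies on the absence of skip connections.

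**Proposition 4.2.** *Fix $\alpha>0$ and $\beta\ge1$. There is $c>0$ such that the following holds whenever $0<\varepsilon\le c$ and $\max\{L,\beta^{6L}\varepsilon^{-2}\}\le n^c$. For some $(\alpha,\beta)$-bounded $L$-layer teacher on at most $n$ nodes, the least query/key dimension that achieves error at most $\varepsilon$ at every node is*

$$
\Theta\big(\beta^{6L}\varepsilon^{-2}\log n\big).
$$

*The minimum is over networks with the teacher's layer formula, width and depth, and with arbitrary real weights.*

### 4.3 Non-expanding Layers

When $\beta=1$, a single attention layer can still enlarge a perturbation, so multiplying layerwise bounds gives an exponential estimate. The next theorem avoids that loss.

**Theorem 4.3.** *Suppose that $\beta=1$ and $\alpha\le1/3$, or that $\beta<1$. Let $0<\varepsilon\le1/100$. For every $(\alpha,\beta)$-bounded teacher, of any depth and with any attention pattern on $n\ge2$ nodes, the queries and keys can be reduced to dimension*

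$$
d=O(\varepsilon^{-2}\log n)
$$

*without changing any other weight. Every embedding in every layer changes by at most $\varepsilon$, and every attention score changes by a factor in $[e^{-2\varepsilon},e^{2\varepsilon}]$. The implied constant depends only on $\alpha$ and $\beta$.*

The idea is that a wrong attention score matters only when the neighbors differ. Averaging neighbors that differ also loses norm, and the network cannot regain it. The proof charges each new error to this loss.

The table summarizes the dependence on depth. In its last two rows, $\varepsilon$ is a small constant, $n=e^{\Theta(L)}$, students have size polynomial in $D$, and the matching upper bound is that of Shirzad et al.

| Norm bounds | Worst-case query/key dimension |
|---|---|
| $\beta<1$ | $O(\varepsilon^{-2}\log n)$ at every depth |
| $\beta=1,\ \alpha\le1/3$ | $O(\varepsilon^{-2}\log n)$ at every depth |
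| $\beta=1,\ \alpha>2$ | $e^{\Theta(L)}$ |
| $\beta>1$ | $e^{\Theta(L)}$ |

## 5 Conclusion, Limitations & Future Work

Bounded norms make attention compressible in shallow networks, and in deep networks whose layers are non-expanding and have small logits. With any operator norm bound above one, logarithmic depth can make almost the full query/key dimension necessary. Neither advance knowledge of the input nor polynomially larger value and feed-forward maps removes this need.

Our lower bounds are worst-case statements, and we make no claim about networks produced by training. The targets may form a small fraction of the graph. Theorem 3.2 bounds the sum of the head dimensions, so it does not exclude splitting one large head into many small ones. It also assumes a bound on the student's weights and, for full attention, on its scores. Removing these conditions is open. So are the interval $\beta=1$, $1/3<\alpha\le2$, and the exact base of the exponential for the whole class of $(\alpha,\beta)$-bounded teachers.

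## A Notation Table

| Notation | Definition |
|---|---|
| $n$ | Number of nodes |
| $D,\ L$ | Width and depth of the teacher |
| $\alpha,\ \beta$ | Bounds on its squared embedding norms and operator norms |
| $M,\ \widehat L$ | Size of the student and bound on its depth |
| $d_{\rm tot}$ | Student's query/key dimension, summed over heads and layers |
| $\theta$ | Table of $N=s^k$ signs stored in the data nodes |
| $\xi_i$ | Array of $k\times s$ signs stored in reader node $i$ |
| $T$ | Number of reader nodes |
| $\Pi$ | Transcript of a protocol |

## B Related Work

**Dimension Reduction.** The upper bound of Shirzad et al. (2024a,b) applies the lemma of Johnson and Lindenstrauss (1984) in each layer. Theorem 4.3 uses the same kind of projection with a different error analysis. That lemma is optimal for preserving distances and inner products (Larsen and Nelson, 2017; Alon and Klartag, 2017). Those lower bounds do not involve depth, and a student that preserves outputs need not preserve inner products.

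**Lower Bounds for Transformers & GNNs.** The closest work on attention rank is by Amsel et al. (2024). They show that one layer of low-rank heads needs exponentially many heads to imitate a full-rank head. Their bound is stronger than ours in the number of heads, but it is limited to one layer. They conjecture that depth does not remove the separation on long inputs. Theorem 3.2 gives a multi-layer separation for the total rank, and does not settle their conjecture about the rank of each head.

Viewing attention as a communication protocol goes back to Sanford et al. (2023). Chen et al. (2024) obtain lower bounds for multi-layer decoders, and Loukas (2020) does so for message passing. These bounds charge for the whole embedding, so they do not apply to a student as wide as its teacher. They also fix the weights before the input. More recent work bounds the number of heads in one layer (Rajaraman et al., 2026) and the time needed to evaluate a Transformer (Saha et al., 2026).

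**Communication Complexity.** Charging the two players separately is standard for data structures (Miltersen et al., 1998), and Andoni et al. (2006) use it to study dimension reduction. For $k=1$, Lemma 3.1 is a form of the Gap-Hamming lower bound of Chakrabarti and Regev (2012). The idea that a large set of vectors must spread over many directions also underlies the proofs of Vidick (2012) and Sherstov (2012). Our treatment of input-dependent weights follows the usual mutual information argument for generalization (Xu and Raginsky, 2017).

**Stability of Attention.** Kim et al. (2021) and Castin et al. (2024) study the Lipschitz constant of one layer. Dong et al. (2021) show that deep full attention can drive all embeddings together. Theorem 4.3 assumes no such convergence and applies to arbitrary directed patterns.

## C Proofs

### C.1 Proof of Lemma 3.1

We use the coupling inequality of Marton (1986). A distribution on $\{\pm1\}^q$ with relative entropy $\Delta$ from the uniform distribution can be coupled to the uniform distribution with expected Hamming distance at most $\sqrt{q\Delta/2}$.

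Apply this conditionally on $\Pi$, independently to $\theta$ and to $\xi$. We obtain $\theta'$ and $\xi'$ that are uniform given $\Pi$, with the pairs $(\theta,\theta')$ and $(\xi,\xi')$ independent given $\Pi$. The relative entropies average to $I(\theta;\Pi)$ and $I(\xi;\Pi)$. By Jensen's inequality, the two expected Hamming distances are at most $N\sqrt{\delta_0/2}$ and $s\sqrt{\delta_0/2}$.

Write $\Phi=\Phi(\xi)$ and $\Phi'=\Phi(\xi')$. Each entry of $\xi$ affects $N/s$ entries of $\Phi$. With $\kappa^2=3\sqrt{\delta_0}$, we therefore have

$$
\mathbb E\|\theta-\theta'\|^2\le\kappa^2N,\qquad \mathbb E\|\Phi-\Phi'\|^2\le\kappa^2N .
$$

Let $\Sigma=\mathbb E[\Phi\Phi^{\mathsf T}\mid\Pi]$. Let $P$ project onto the eigenspaces of $\Sigma$ with eigenvalue at most $2$, and let $P^\perp$ be the complementary projection. The conditional second moment matrix of $\Phi'$ is the identity, so

$$
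\mathbb E\big[\|P^\perp\Phi\|^2\mid\Pi\big]\ge2\operatorname{rank}P^\perp=2\,\mathbb E\big[\|P^\perp\Phi'\|^2\mid\Pi\big].
$$

The triangle inequality gives $\|P^\perp\Phi\|_{L^2}\le2^{-1/2}\|P^\perp\Phi\|_{L^2}+\kappa\sqrt N$. Hence $\|P^\perp\Phi\|_{L^2}\le4\kappa\sqrt N$.

Define

$$
Y=\frac{\langle\theta,\Phi\rangle}{\sqrt N},\qquad A=\frac{\langle\theta,P\Phi\rangle}{\sqrt N},\qquad Y'=\frac{\langle\theta',\Phi\rangle}{\sqrt N}.
$$

Both $Y$ and $Y'$ have second moment one. Conditional independence gives

$$
\mathbb E\langle\theta-\theta',P\Phi\rangle^2\le2\,\mathbb E\|\theta-\theta'\|^2,\qquad
\mathbb E\langle\theta',P^\perp\Phi\rangle^2=\mathbb E\|P^\perp\Phi\|^2 .
$$

Thus $\|A-Y'\|_{L^2}\le(\sqrt2+4)\kappa\le6\kappa$. Also,

$$
\mathbb E[A(Y-A)\mid\Pi,\theta]=\theta^{\mathsf T}P\Sigma P^\perp\theta/N=0 .
$$

It follows that $\|Y-A\|_{L^2}^2=1-\|A\|_{L^2}^2\le12\kappa$, and so $\|Y-Y'\|_{L^2}\le6\kappa+\sqrt{12\kappa}$.

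Given $(\xi,\Pi)$, the variable $Y'$ is a normalized sum of $N$ independent uniform signs. Any function of $(\xi,\Pi)$ therefore predicts its sign with probability at most $1/2$. Moreover $\Pr(|Y'|\le\lambda)\le\lambda+N^{-1/2}$ for every $\lambda>0$. Hence

$$
\Pr(\operatorname{sign}Y\ne\operatorname{sign}Y')\le\lambda+N^{-1/2}+\lambda^{-2}\big(6\kappa+\sqrt{12\kappa}\big)^2 .
$$

This is below $0.005$ when $\lambda=0.001$ and $\delta_0$ is small enough. ∎

### C.2 Proof of Theorem 3.2

Throughout, $M$ is large, and hence so is $D$. We build one teacher and a family of inputs, and show that some input in the family is hard.

**Step 1: The inputs.** Let $k=\lceil16\log M/\log D\rceil$, and let $s$ be the largest odd integer with $2ks+2\le D$. Since $\log^3M\le D\le M$,

$$
k\le\frac{17\log M}{\log D},\qquad s\ge\frac D{4k}\ge\sqrt D,\qquad M^8\le N\le2^kN\le D^k\le M^{17}. \tag{2}
$$

Put

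$$
\tau=\frac1{k\sqrt s},\qquad\gamma=\frac{\tanh^k\tau}{10N},\qquad T=M^{23},\qquad R=\lceil10^3T/\gamma\rceil .
$$

We have $\tanh\tau\ge D^{-2}$, so $\gamma\ge M^{-52}$. For the full pattern, $R$ will be increased in Step 3.

Write embeddings as $(\nu,t,y,z)$, with $\nu,t\in\mathbb R$ and $y,z\in\mathbb R^{k\times s}$. An input is determined by a table $\theta$ and arrays $\xi_1,\dots,\xi_T$. There are three kinds of node.

- A *data node* has a type $(J,\eta,b)\in[s]^k\times\{\pm1\}^k\times\{\pm1\}$, where $b$ is called its color. Its feature is
$$
\Big(1,\ \ b+\tfrac1{10}\theta_J\prod_r\eta_r,\ \ k^{-1/2}\sum_r\eta_re_{r,J_r},\ \ 0\Big),
$$
where $e_{r,j}$ are the standard basis vectors.
- A *helper* of color $b$ has feature $(1,b,0,0)$.
- *Reader* $i$ has feature $(1,0,0,\xi_i/\sqrt{ks})$. The readers are the targets.

All features have squared norm below $4$.

The bipartite graph has one data node of each type on one side. The other side has the readers and $R$ helpers of each color. The causal and full patterns have no helpers. They start with $R$ data nodes of each type, ordered so that the colors alternate, and end with the readers in order.

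**Step 2: The teacher.** All layers are identical. The logit from $i$ to $j$ is $t_it_j+\langle z_i,y_j\rangle$, and the value of $j$ is $(\nu_j,2t_j)$. The feed-forward map is

$$
(\nu,t)\mapsto\big(\nu_+,\ (t+\nu)_+-(t-\nu)_+-\nu_+\big), \tag{3}
$$

with all other output coordinates zero. For $\nu\ge0$, it keeps $\nu$ and clips $t$ to $[-\nu,\nu]$. Its first matrix has operator norm $\sqrt3$ and its second has Frobenius norm $2$. Every embedding after the input has the form $(1,t,0,0)$ with $|t|\le1$. The teacher is thus $(4,2)$-bounded.

All logits lie in $[-1.21,1.21]$, so $a_{ij}\le12/|\mathcal N(i)|$. A neighborhood that contains a reader also contains at least $R$ other nodes. Omitting the readers from it changes the attention average of $t$ by at most $2.2\cdot12T/R\le\gamma/20$.

We first claim that every node of color $b$ has $t=b$ after each layer. Its logits are at least $0.81$ toward its own color and at most $-0.81$ toward the other color. Its neighborhood contains at least as many nodes of its own color as of the other. Its attention average of $t$, multiplied by $b$, is therefore at least

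$$
\tanh(0.81)-0.1-\gamma/20>1/2 .
$$

Doubling and clipping gives $t=b$, which proves the claim by induction.

Next consider a reader with array $\xi$. In the first layer, its logit toward type $(J,\eta,b)$ is $\tau\sum_r\eta_r\xi_{r,J_r}$. Under the resulting distribution on data nodes, $J$ and $b$ are uniform. Given $J$, the $\eta_r$ are independent with means $\xi_{r,J_r}\tanh\tau$. The average of $t$ over data nodes is therefore exactly

$$
\gamma\,\langle\theta,\Phi(\xi)\rangle . \tag{4}
$$

Let $w=t\cdot\operatorname{lab}(\theta,\xi)$ at this reader. The inner product in (4) is a nonzero integer, so $w\ge\gamma$ after the first layer. In each later layer the average over data nodes is $\tanh t$. The new value of $w$ is then at least

$$
\min\{1,\ 2\tanh w-\gamma/10\}\ge\min\{1,\ 1.4w\}.
$$

After $C\log M$ layers, every reader has embedding $(1,\operatorname{lab}(\theta,\xi),0,0)$, and it keeps that embedding.

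**Step 3: A student gives a protocol.** Fix an input and a student as in the theorem, with $d_{\rm tot}\le M$. Let $\delta=M^{-C_1\wid\widehat L}$ for a large absolute constant $C_1$. For the full pattern, increase $R$ to at least $(T/\delta)^2$. The stated bounds on $n$ then hold.

To *round* a number, clip it to $[-M^8,M^8]$ and take the nearest multiple of $\delta$. The result takes $p=O(\widehat L\log M)$ bits.

Let $\omega$ list the student's dimensions and rounded weights. There are $O(M^4)$ weights, so $\omega$ takes at most $M^6$ bits. In the bipartite case, let $\zeta$ list the student's rounded embeddings at all data nodes in all layers. By (2), this takes at most $M^{22}$ bits. In the other cases, let $\zeta$ be empty.

In the protocol for reader $i$, Alice holds $\xi_i$ and Bob holds

$$
Z_i=(\theta,\xi_1,\dots,\xi_{i-1},\omega,\zeta).
$$

Without communication, Bob obtains approximate embeddings in all layers for a set of *senders*:

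- In the bipartite case, the senders are the data nodes, and he reads their embeddings from $\zeta$.
- In the causal case, they are all nodes before reader $i$, and he runs $\omega$ on this prefix.
- In the full case, they are the data nodes, and he runs $\omega$ on these nodes alone.

Bob sends $\omega$, and Alice then simulates her node one layer at a time. For each head she sends her rounded query. Bob returns the softmax average of the senders' values and the logarithm of its normalizer, both rounded. In the causal case Alice also mixes in her own value. Its weight is the sigmoid of her own logit minus the returned logarithm. She then applies the node-wise maps. At the end she outputs the sign of her second coordinate.

This protocol is defined for every pair of inputs. Alice sends $pd_{\rm tot}$ bits, and Bob sends at most $M^7$ bits.

We check its accuracy on the input that produced $\omega$ and $\zeta$. Let $e_\ell$ be the largest coordinate error in layer $\ell$, among the senders and Alice, relative to the true student. While $e_\ell\le1$, all queries, keys and values have entries of size $O(M^3)$. All logits and log-normalizers have size $O(M^7)$. Thus clipping has no effect, and each query, key, value and logit has error at most $M^{O(1)}(e_\ell+\delta)$.

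Changing all logits by at most $\Delta$ changes a softmax vector by at most $2\Delta$ in $\ell_1$, and its log-normalizer by at most $\Delta$. Neither bound depends on the size of the neighborhood. In the full case, the true student places total weight at most $Tn^{-1/2}\le\delta$ on readers. Omitting them from its averages adds error at most $M^{O(1)}\delta$. Finally, the node-wise maps are $M^{O(1)}$-Lipschitz in their inputs and weights on this range. Hence

$$
e_{\ell+1}\le M^{C_0}(e_\ell+\delta),\qquad e_0\le\delta,
$$

for an absolute constant $C_0$ that does not depend on $C_1$. Taking $C_1=C_0+2$ gives $e_\ell\le1/M$ in every layer. Alice therefore outputs $\operatorname{lab}(\theta,\xi_i)$ whenever the student is within $1/2$ of the teacher at reader $i$.

**Step 4: The weights cannot remember the readers.** Suppose that every input in the family has a student that succeeds on $51\%$ of the readers and violates (1). Fix one such student for each input. Draw $\theta,\xi_1,\dots,\xi_T$ independently and uniformly, so that $\omega$ and $\zeta$ become random variables.

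By the chain rule,

$$
\sum_{i=1}^TI(\xi_i;Z_i)=I(\xi_1,\dots,\xi_T;\,\omega,\zeta\mid\theta)\le2M^{22}.
$$

Let $\xi$ be a fresh uniform array. By Pinsker's and Jensen's inequalities, the total variation distance between $(\xi_i,Z_i)$ and $(\xi,Z_i)$ is at most $M^{-1/2}$ on average over $i$. By Step 3, the protocols succeed on $(\xi_i,Z_i)$ with average probability at least $0.51$. So for some fixed $i$, the protocol run on $(\xi,Z_i)$ outputs $\operatorname{lab}(\theta,\xi)$ with probability at least

$$
0.51-M^{-1/2}>0.505 .
$$

Let $\Pi$ be the transcript of this run, including $\omega$. The players' inputs are now independent, and the pairs that produce a given transcript form a product set. Hence $\xi$ and $Z_i$ are independent given $\Pi$. In particular, so are $\xi$ and $\theta$.

Given one player's input, the transcript is determined by the other player's messages. Using (2) and the assumed violation of (1), we get

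$$
I(\theta;\Pi)\le H(\Pi\mid\xi)\le M^7\le N/M
$$

and

$$
I(\xi;\Pi)\le H(\Pi\mid Z_i)\le p\cdot\frac{cD\log^2D}{\widehat L\log^3M}=O(c\,s/k).
$$

Alice's output is a function of $(\xi,\Pi)$. For small $c$ and large $M$, this contradicts Lemma 3.1. ∎

### C.3 Proof of Theorem 4.1

Use the readers of Appendix C.2 and one data node of each type, but omit the summand $b$ from the data features. Each reader attends to exactly the data nodes.

We will scale these features by a constant $\rho\le1$. This replaces $\tau$ by $\rho^2\tau$. Defining $\gamma$ accordingly, we still have $\gamma\ge M^{-52}$ for large $M$. With the same logits as before, (4) shows that a reader's first attention average of $(\nu,t)$ is

$$
\rho\,\big(1,\ \gamma\langle\theta,\Phi(\xi)\rangle\big).
$$

We also need a feed-forward map of norm one that loses nothing. The choice

$$
\mathbf W_1=\mathbf W_2=\frac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix} \tag{5}
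$$

acts as the identity on the cone $|t|\le\nu$.

**The case $\beta>1$.** Take $\rho=\min\{1,\sqrt\alpha/2\}$. Each data node attends only to itself. Attach to each reader a path of $L-1$ nodes with zero features, each attending only to its predecessor. The targets are the ends of these paths.

In the first layer, use the value $(\gamma\nu,t)$ and the map (3) with both matrices halved. All embeddings then satisfy $|t|\le\nu\le\rho\gamma/4$. Each reader has embedding $(\rho\gamma/4)(1,\operatorname{lab}(\theta,\xi))$.

In the remaining layers, use zero logits, the map (5), and $\mathbf W_V=\lambda\mathbf I$, where $\lambda=(4/\gamma)^{1/(L-1)}$. Since $L\ge C\log M$, we have $1\le\lambda\le\beta$. Every embedding has norm at most $\sqrt2\rho\le\sqrt\alpha$. Each target ends with $\rho(1,\operatorname{lab}(\theta,\xi))$. Take $\varepsilon_0=\rho/2$.

**The case $\beta=1$, $\alpha>2$.** Take $\rho=1/2$ and $\lambda=\sqrt{\alpha/2}>1$. Add two anchors with features $\lambda(1,\pm1,0,0)$, each attending only to itself. Each data node attends only to the anchor of its color. The targets are the readers.

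In every layer use the logits $t_it_j+\langle z_i,y_j\rangle$, the value $(\nu,t)$, and the map (5). All values lie in the cone, so the teacher is $(\alpha,1)$-bounded.

After the first layer, each data node stays at $\lambda(1,b)$. A reader then has $|t|\ge\gamma/2$, with the sign of its label. Each later layer applies $t\mapsto\lambda\tanh(\lambda t)$ to it. This map is odd and increasing, with derivative $\lambda^2>1$ at zero. So there are constants $t_0>0$ and $\lambda_0>1$ for which it sends every $t>0$ to at least $\min\{t_0,\lambda_0t\}$. After $C\log M$ layers, $|t|\ge t_0$. Take $\varepsilon_0=t_0/2$.

In both cases, apply Steps 3 and 4 of Appendix C.2 with the data nodes as senders and $\zeta$ empty. Bob can compute their embeddings from $\theta$ and $\omega$. In the first case Alice also simulates her path, which needs no communication. The simulation error $1/M$ is below $\varepsilon_0$, so she again recovers the label wherever the student succeeds. ∎

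### C.4 Proof of Proposition 4.2

We use three standard results.

- **Dimension reduction** (Johnson and Lindenstrauss, 1984; Achlioptas, 2003). For $0<\delta<1$ and any $q\ge2$ pairs of vectors $(u,v)$, there is a normalized sign matrix $\mathbf S$ with $O(\delta^{-2}\log q)$ rows such that $|\langle\mathbf Su,\mathbf Sv\rangle-\langle u,v\rangle|\le\delta\|u\|\|v\|$ for every pair.
- **VC dimension** (Anthony and Bartlett, 1999, Theorem 8.14). Suppose membership in a family of sets with $q$ real parameters can be decided with $q'$ arithmetic operations, comparisons and exponentiations. Then its VC dimension is polynomial in $q$ and $q'$.
- **Nets** (Haussler and Welzl, 1987). For a probability measure, $0<\delta\le1/2$, and a family of VC dimension $V$, some $O(V\delta^{-1}\log(1/\delta))$ points meet every member of measure at least $\delta$.

Set

$$
\rho=\min\{1,\sqrt{\alpha/2}\},\qquad\Gamma=\beta^{3(L-1)},\qquad g=\frac{8\varepsilon}{\Gamma\rho^3},\qquad s=\lceil10^{-3}g^{-2}\log n\rceil .
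$$

Choosing $c$ small ensures that $g\le1/100$ and that $n$ is large. Call $(x,y)\in\mathbb R^s\times\mathbb R^s$ *admissible* if $\|x\|,\|y\|\le1$ and $0\le\langle x,y\rangle\le3g$.

The gadget for such a pair has a reader with feature $\rho(0,x)$. It attends to two nodes with features $\pm\rho(1,y)$. These attend to a node with zero feature, which attends to itself. A path of $L-1$ zero-feature nodes is attached to the reader as in Appendix C.3.

The teacher has width $s+1$. Its first layer computes logits from the last $s$ coordinates, and its value and feed-forward matrices project onto the first coordinate. Later layers have zero logits and $\mathbf W_V=\mathbf W_1=\mathbf W_2=\beta\mathbf I$. The output at the end of the path has first coordinate

$$
F(x,y)=\Gamma\rho\tanh\big(\rho^2\langle x,y\rangle\big)\le24\varepsilon .
$$

The only nonzero embeddings after the input are those that carry this signal along the path. The teacher is thus $(\alpha,\beta)$-bounded on every disjoint union of gadgets. Reducing the dimension of its first layer with $\delta=\varepsilon/\Gamma$ proves the upper bound.

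For the lower bound, fix a student of query dimension at most $s/2$. Its output at the end of the path depends only on the reader's embedding after the first layer. That embedding depends on $x$ only through the first query. So there is a subspace $E$, of dimension at least $s/2$, such that the output does not depend on the component $x_E$.

Draw $x$ and $y$ independently from the centered Gaussian distribution with covariance $\mathbf I/(2s)$. Condition on $y$ and $x_{E^\perp}$. The student's output is now fixed. The variable $\langle x,y\rangle$ is Gaussian, with mean $\mu=\langle x_{E^\perp},y\rangle$ and variance $\|y_E\|^2/(2s)$. By Chebyshev's inequality, with probability at least $1/2$,

$$
\|y\|\le1,\qquad\|y_E\|^2\ge1/8,\qquad|\mu|\le2/\sqrt s .
$$

On this event, each of the intervals $[0,g]$ and $[2g,3g]$ has conditional probability at least

$$
g\sqrt{s/\pi}\,\exp(-144g^2s-64)\ge n^{-1/5}.
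$$

The values of $F$ on the two intervals differ by at least $4\varepsilon$. The student therefore has error above $\varepsilon$ throughout one of them. Since $\Pr(\|x\|>1)\le e^{-s/8}\le1/n$, the admissible pairs on which it fails have probability at least $n^{-1/4}$.

As the student's weights vary, these failure sets have VC dimension $(sL)^{O(1)}$, which is at most $n^{1/4}$ for small $c$. Some $O(\sqrt n\log n)$ admissible pairs therefore meet all of them. The union of their gadgets has at most $n$ nodes and defeats every such student. ∎

### C.5 Proof of Theorem 4.3

First suppose $\beta\le1$ and $\alpha\le1/3$. We may take $\alpha=1/3$. The node-wise map $v\mapsto\mathbf W_2\sigma(\mathbf W_1\mathbf W_Vv)$ is 1-Lipschitz and fixes zero. The student's embeddings therefore have norm at most $\sqrt\alpha$, whatever its scores are.

We construct the student one layer at a time. Given its current embeddings, apply the dimension reduction result of Appendix C.4, with $\delta=\varepsilon/100$, to all pairs

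$$
\big(\mathbf W_Q\hat h_i,\ \mathbf W_K(\hat h_j-\hat h_{j'})\big).
$$

Use $\mathbf S\mathbf W_Q$ and $\mathbf S\mathbf W_K$ as the new matrices. There are at most $n^3$ pairs, so $d=O(\varepsilon^{-2}\log n)$.

Write $h_j=\sqrt\alpha\,p_j$ and $\hat h_j=\sqrt\alpha\,(p_j+\varepsilon u_j)$. We show that every layer preserves the condition

$$
\|p_j\|^2+\|u_j\|^2\le1\quad\text{for all }j. \tag{6}
$$

It holds at the input, where $u_j=0$.

Fix a node $i$, and let $\Delta_j$ be the student's logit toward $j$ minus the teacher's. With $\mathbf A=\mathbf W_Q^{\mathsf T}\mathbf W_K$, this difference is

$$
(\hat h_i-h_i)^{\mathsf T}\mathbf Ah_j+\hat h_i^{\mathsf T}\mathbf A(\hat h_j-h_j)
$$

plus the projection error. By (6) and the choice of $\mathbf S$,

$$
|\Delta_j-\Delta_{j'}|\le1.01\,\alpha\varepsilon\big(\|p_j-p_{j'}\|+\|u_j-u_{j'}\|\big)\le2\varepsilon . \tag{7}
$$

Let $\mathbb E$ denote averaging over $j$ with the teacher's scores $a_{ij}$. The ratios

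$$
r_j=\hat a_{ij}/a_{ij}=e^{\Delta_j}/\mathbb Ee^{\Delta}
$$

lie in $[e^{-2\varepsilon},e^{2\varepsilon}]$, which is the claim about the scores. They also satisfy $|r_j-r_{j'}|\le e^{2\varepsilon}|\Delta_j-\Delta_{j'}|$.

Put

$$
V=\mathbb E\|p-\mathbb Ep\|^2+\mathbb E\|u-\mathbb Eu\|^2 .
$$

A variance is half the mean squared distance between two independent samples. So (7) implies that the standard deviation of $r$ is at most $1.04\,\alpha\varepsilon\sqrt{2V}$. The standard deviation of $p+\varepsilon u$ is at most $\sqrt{(1+\varepsilon^2)V}$.

Since $\mathbb Er=1$, the teacher's and student's attention averages are

$$
\sqrt\alpha\,\mathbb Ep\qquad\text{and}\qquad\sqrt\alpha\,\big(\mathbb Ep+\varepsilon(\mathbb Eu+e)\big),
$$

where $e=\varepsilon^{-1}\operatorname{Cov}(r,\,p+\varepsilon u)$. By Cauchy–Schwarz,

$$
\|e\|\le1.04\,\alpha\sqrt{2(1+\varepsilon^2)}\;V\le V/2 .
$$

On the other hand, averaging (6) gives

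$$
\|(\mathbb Ep,\mathbb Eu)\|\le\sqrt{1-V}\le1-V/2 .
$$

Hence $\|(\mathbb Ep,\mathbb Eu+e)\|\le1$. The node-wise map increases neither the norm of the teacher's vector nor its distance from the student's vector. So (6) holds in the next layer. By induction, $\|\hat h_j-h_j\|\le\varepsilon\sqrt\alpha$ at every depth.

Finally, suppose $\beta<1$ and $\alpha$ is arbitrary. In both networks, each layer multiplies the largest embedding norm by at most $\beta^3$. After a number of layers depending only on $\alpha$ and $\beta$, all squared norms are at most $1/6$. For these initial layers use Theorem 3.3 of Shirzad et al. (2024a). At constant depth, it gives embedding error $O(\delta)$ and score ratios $1+O(\delta)$ with dimension $O(\delta^{-2}\log n)$, changing only the query and key matrices. Take $\delta$ to be a small constant multiple of $\varepsilon$, so that the score bound holds and the embedding errors are at most $\varepsilon/\sqrt6$. Condition (6) then holds with $\alpha=1/3$, and the argument above covers all remaining layers. ∎
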